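# Recovering a Gaussian process from the positions of its local minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a black-box function is determined by the list of its local minima. Let $f$ be a Gaussian process (GP) on $\mathbb R^d$ with the Gaussian kernel. We show that in high dimension the positions of the minima determine $f$ almost exactly, up to scale and offset. Given these positions and two function values, GP regression recovers $f$ uniformly on $[-1,1]^d$ with error at most $\exp(-d^2/\log^6 d)$, with probability tending to one. No estimator achieves error $\exp(-Cd^2)$, even if it also knows the value and the Hessian at every local minimum in $\mathbb R^d$. The optimal error is therefore $\exp(-d^{2+o(1)})$.

## 1. Introduction

A complicated function, such as the energy of a physical system, is often summarized by listing its local minima. Inatsu, Sugita, Toyoura and Takeuchi [11] developed an active learning method that produces such a list under a GP prior. One of their reasons for wanting it is that the positions of the minima give a rough idea of the shape of the function.

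In this paper we ask how rough that idea is. Suppose that the enumeration has succeeded and that only the positions have been kept. How accurately can the function be rebuilt? We answer this for the Gaussian kernel, which is used in all the experiments of [11], as the dimension grows.

Every listed point gives $d$ linear equations $\nabla f(x)=0$, and in high dimension there are many points. The difficulty is that the points depend on $f$ and are far from general position. The functions $f^2$, $|\nabla f|^2$ and $g\cdot(\partial_1f)^2$, for any smooth $g$, satisfy all the same equations, and $e^f$ has exactly the same minima as $f$. Counting equations therefore proves nothing. A proof has to distinguish $f$ from these functions by the decay of its spectrum.

Our approach is to perturb $f$ and follow its minima. We show that a typical solution $g$ of the equations can be moved holomorphically along with $f$. We then differentiate in the directions of pure oscillations. Unless $g$ is nearly an affine function of $f$, the resulting identities place these oscillations, restricted to the minima, near a space whose dimension is too small to hold them.

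**Related works.** GP methods for finding many local optima are given in [11, 14], and regression with derivative observations in [16]. The literature on critical points of Gaussian fields mainly describes the points given the law of the field; see [2, 3, 8] and, for a recent example, [10]. In cosmology, peaks are used as statistical tracers of the underlying field [4].

Reconstruction from zeros has been studied for bandpass signals [13], for bivariate band-limited signals, where whole curves are observed [6], and for the Gaussian entire function of one variable [9]. The closest work is algebraic. Extending results for three variables that begin with [1], Turatti [18] proved that a general homogeneous polynomial of degree at least three is determined by its complex eigenvectors, up to the evident ambiguities. That theorem is exact and uses all the complex critical points. We observe only real minima of a function with infinitely many parameters, and we need quantitative stability. We know of no earlier error bound for this problem, even one that tends to zero.

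Several of our tools adapt known ideas. Differentiating a family that vanishes at a moving point is a standard device in algebraic geometry, as in Ein, Küchle and Lazarsfeld [7]. Our dimension counts follow Landau [12]. Lemma C.4 is in the spirit of the Schwarz lemmas of transcendence theory, and Lemma D.1 follows the quantitative Bulinskaya lemma of Nazarov and Sodin [15].

**Our contribution.** We prove that every function of moderate kernel norm whose gradient nearly vanishes at the minima of $f$ is close to an affine function of $f$ (Theorem 4.1). This gives an explicit estimator with error $\exp(-d^2/\log^6d)$ (Theorem 4.2). We also prove the lower bound $\exp(-Cd^2)$ for all estimators (Theorem 4.3).

## 2. Preliminaries

**Problem setting.** Let $f\sim\mathcal{GP}(0,k)$ on $\mathbb R^d$ with $k(x,x')=e^{-|x-x'|^2/2}$, and let $\mathcal H$ be the reproducing kernel Hilbert space of $k$.

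**Definition 2.1 (Local minima).** $S=\{x\in\mathbb R^d:\nabla f(x)=0,\ \nabla^2f(x)\succ0\}$.

The set $S$ is unchanged when $f$ is replaced by $af+b$ with $a>0$. To fix $a$ and $b$ we also reveal $f(0)$ and $f(e_1)$, where $e_1,\dots,e_d$ is the standard basis. The goal is to estimate $f$ on $[-1,1]^d$.

Throughout, $d$ is large, $c$ and $C$ are positive absolute constants, and "w.h.p." means with probability tending to one as $d\to\infty$. We write $\mathbb B_r$ for the ball of radius $r$ about the origin. Factors $e^{O(d\log d)}$ are negligible at our precision, so we use the convention
$$X\lesssim Y\quad\Longleftrightarrow\quad X\le d^{Cd}\,Y .$$

**GP derivatives.** Differentiating $k$ shows that $\nabla f(x)\sim\mathcal N(0,I)$ is independent of $\nabla^2f(x)$, and that
$$\nabla^2f(x)=A-f(x)I. \tag{2.1}$$
Here $A$ is a GOE matrix with off-diagonal variance one, independent of $f(x)$. In particular $\|A\|<3\sqrt d$ w.h.p.

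Gradients at distinct points $\mathbf x=(x_1,\dots,x_j)$ have a nondegenerate joint law, whose density at zero we call $p_{\mathbf x}$. The Kac–Rice formula states that, for Borel $\Phi\ge0$,
$$\mathbb E\sum_{\mathbf x}\Phi(\mathbf x,f)=\int p_{\mathbf x}\,\mathbb E\Big[\Phi(\mathbf x,f)\prod_\nu|\det\nabla^2f(x_\nu)|\ \Big|\ \nabla f|_{\mathbf x}=0\Big]d\mathbf x, \tag{2.2}$$
where the sum runs over ordered $j$-tuples of distinct critical points. For bounded continuous weights this is [3, Theorem 6.4]. It extends to Borel weights because both sides are measures in $(\mathbf x,f)$.

**Lemma 2.1.** The intensity of $S$ satisfies $\varrho_S\le(Cd)^{d/2}$. W.h.p., $\|\nabla^jf(x)\|\le d(1+|x|)$ for all $x$ and $0\le j\le3$.

*Proof.* A positive definite $H$ has $\det H\le(\operatorname{tr}H/d)^d$, and $\operatorname{tr}\nabla^2f/d$ has variance at most $3$. So (2.2) gives the first claim.

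For unit $\theta$, the process $\partial_\theta^jf(x)$ has bounded variance and is $C$-Lipschitz in $(x,\theta)$ in $L^2$. By Dudley's bound its supremum over $x\in\mathbb B_n$ and $\theta$ has mean at most $C\sqrt{d\log 2n}$. By the Borell–TIS inequality [2], its absolute value exceeds $dn$ somewhere with probability at most $e^{-cd^2n^2}$. Sum over $n\ge1$. ∎

## 3. Proposed method

### 3.1. Reconstruction from virtual gradient observations

Put $W=[-d^6,d^6]^d$ and $\epsilon=e^{-d^2}$. We treat each point of $S\cap W$ as an observation that the gradient is zero.

**Definition 3.1 (Estimate of $f$).** Let $\hat f$ be the minimizer over $g\in\mathcal H$ of
$$\|g\|_{\mathcal H}^2+\epsilon^{-2}\Big(\sum_{x\in S\cap W}|\nabla g(x)|^2+\sum_{x\in\{0,e_1\}}(g(x)-f(x))^2\Big). \tag{3.1}$$

This is the usual GP regression formula with noise variance $\epsilon^2$, applied as if the design had been fixed in advance.

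> **Algorithm 1.** Reconstruction from local minima
>
> **Input:** the set $S\cap W$ and the values $f(0),f(e_1)$.
> 1. Form the prior covariance matrix $\mathbf K$ of the two values and the gradients at the listed points. Let $\mathbf k(x)$ be their prior covariances with the value at $x$.
> 2. Set $\mathbf y=(f(0),f(e_1),0,\dots,0)^\top$.
>
> **Output:** $\hat f(x)=\mathbf k(x)^\top(\mathbf K+\epsilon^2I)^{-1}\mathbf y$.

### 3.2. The expected accuracy

A heuristic count suggests the exponent. Up to factors $C^d$, there are $d^{d/2}$ minima per unit volume, while functions with frequencies in $\mathbb B_\Omega$ have $(\Omega/\sqrt d)^d$ degrees of freedom per unit volume. These numbers agree when $\Omega$ is of order $d$. The spectral mass of $k$ beyond that frequency is $e^{-\Theta(d^2)}$. The next section confirms this prediction up to logarithms, despite the special position of $S$.

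## 4. Theoretical results

The first theorem involves only the positions of the minima.

**Theorem 4.1.** W.h.p., every $g\in\mathcal H$ satisfies
$$\inf_{a,b\in\mathbb R}\ \sup_{[-1,1]^d}|g-af-b|\ \le\ e^{-2d^2/\log^6d}\Big(\|g\|_{\mathcal H}+\epsilon^{-1}\max_{x\in S\cap W}|\nabla g(x)|\Big).$$

The proof occupies Appendices A–C. Since the bound holds for all $g$ at once, $g$ may depend on $f$. This gives the accuracy of Algorithm 1.

**Theorem 4.2.** W.h.p., $\sup_{[-1,1]^d}|\hat f-f|\le e^{-d^2/\log^6d}$.

*Proof.* Write $f(x)=e^{-|x|^2/2}\sum_\alpha\xi_\alpha x^\alpha/\sqrt{\alpha!}$ with independent standard normal $\xi_\alpha$. Let $\tilde f$ be the part with $|\alpha|\le d^{14}$. Then $\mathbb E\|\tilde f\|_{\mathcal H}^2=\binom{d^{14}+d}{d}\lesssim1$. By Cauchy–Schwarz within each degree, the expected supremum of $|f-\tilde f|$ on the complex ball of radius $2d^{6.5}$ is at most
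$$e^{2d^{13}}\sum_{j>d^{14}}(j+1)^{d/2}\,(2d^{6.5})^j/\sqrt{j!}\ \le\ e^{-d^{14}} .$$
By Cauchy's estimate, w.h.p. $f-\tilde f$ and its gradient are at most $\epsilon$ on $W$. Also $|S\cap W|\lesssim1$ w.h.p. by Lemma 2.1. So the value of (3.1) at $\tilde f$, and hence at $\hat f$, is $\lesssim1$.

Put $\delta=e^{-d^2/\log^6d}$. Theorem 4.1 gives $a,b$ with $|\hat f-af-b|\lesssim\delta^2$ on the cube. Since $|\hat f-f|\lesssim\epsilon$ at $0$ and $e_1$, we have $|(a-1)f+b|\lesssim\delta^2$ at these two points. W.h.p. $|f(e_1)-f(0)|\ge1/d$, and $|f|\le2d^{3/2}$ on the cube. Hence $|a-1|+|b|\lesssim\delta^2$, and $|\hat f-f|\le d^{Cd}\delta^2\le\delta$ on the cube. ∎

The positions need not be exact. Since $\|\nabla^2g\|\le2\|g\|_{\mathcal H}$, the same proof applies if each listed point has an error of at most $\epsilon$.

Next, we show that the power $d^2$ cannot be improved.

**Theorem 4.3.** There is an absolute constant $C$ with the following property. Let $\hat y$ be any measurable function of $f(0)$, $f(e_1)$ and $\{(x,f(x),\nabla^2f(x)):x\in S\}$. Then w.h.p. $|\hat y-f(e_2)|>e^{-Cd^2}$.

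Appendix D contains the proof.

## 5. Conclusion

For the Gaussian kernel, the positions of the local minima and two values determine the function with optimal error $\exp(-d^{2+o(1)})$. Recording the depth and curvature of every minimum does not improve this rate. The exponents in our two bounds differ by a factor $O(\log^6d)$, which we have not removed. The results concern information and are asymptotic: the proof needs very large $d$, and the list given to Algorithm 1 has $d^{\Theta(d)}$ entries.

# Appendix

## A. Distribution of the well-conditioned minima

Appendices A–C use the parameters
$$\ell=d^6,\quad R=(\log d)^{0.6},\quad K=d/R,\quad M=\lfloor d/(\log d)^{2.3}\rfloor,\quad L=d^2/(\log d)^{5.9}.$$
Here $R$ is a smoothing radius, $K$ a frequency, $M$ an order of vanishing and $e^{-L}$ a precision. They satisfy
$$\sqrt{\log d}=o(R),\qquad Md\log d=o(K^2),\qquad R\sqrt L=o(M),\qquad L=o(K^2). \tag{A.1}$$
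Put $K_j=8^{-j}K$ for $0\le j\le100$, $\beta=2\pi/\ell$ and $\Gamma_\kappa=\{\omega\in\beta\mathbb Z^d:|\omega|\le\kappa\}$.

Let $Q=[-\ell/2,\ell/2]^d$. Let $Q^\circ\subset Q^+$ be the cubes obtained by removing from $Q$ margins of width $d^2$ and $d^2-d$. We use only the minima in
$$S^\star=\{x\in S:\sqrt d\,I\prec\nabla^2f(x)\prec8\sqrt d\,I\},\qquad T=S^\star\cap Q^\circ .$$
Let $\varrho$ be the intensity of $S^\star$, and $\varrho_2(x)$ the intensity of pairs of its points with difference $x$.

**Lemma A.1.** With $r_1=10\sqrt{\log d}$,
$$\varrho\ge(cd)^{d/2},\qquad\varrho_2(x)\le(1+d^{-10})\varrho^2\ \ (|x|\ge r_1),\qquad\int_{|x|<r_1}\varrho_2\le\varrho\,(Cr_1)^d .$$

*Proof.* In (2.1), the event that $\|A\|<3\sqrt d$ and $4\sqrt d\le-f\le5\sqrt d$ has probability at least $e^{-Cd}$. On it the Hessian satisfies the condition defining $S^\star$ and has determinant at least $d^{d/2}$. So (2.2) gives the first bound.

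Let $J(x)$ list the distinct first and second partial derivatives of $f$ at $x$. Its covariance is $\succeq I$. For $|x|\ge r_1$, the cross-covariance of $J(0)$ and $J(x)$ has norm at most $Cd^2(1+|x|^4)e^{-|x|^2/2}\le d^{-40}$. Only values with $|J|^2\le64d^2$ enter (2.2). At such values the joint density is at most $\exp(Cd^{-38})$ times the product of the marginal densities. This gives the second bound.

For the third, take $x=re_1$ and put $\bar r=\min(r,1)$. The pairs $(\partial_jf(0),\partial_jf(x))$ are independent. Their correlation is $(1-r^2)e^{-r^2/2}$ for $j=1$ and $e^{-r^2/2}$ otherwise, so $p_{(0,x)}\le(C/\bar r)^d$. Given that both gradients vanish, $\partial_{11}f(0)$ is centered, with variance at most
$$\operatorname{Var}\big[\partial_{11}f(0)-(\partial_1f(x)-\partial_1f(0))/r\big]\le Cr^2 .$$
It therefore exceeds $1$ with conditional probability at most $C\bar r^2$. The two determinants contribute at most $(64d)^d$. Hence $\varrho_2(x)\le(Cd)^d\bar r^{\,2-d}$, whose integral over $\mathbb B_{r_1}$ is at most $(C\sqrt d\,r_1)^d$. ∎

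The next lemma says that $T$ is evenly spread, and that on no large part of $T$ can fast oscillations be imitated by slower ones. Put $n=\varrho\ell^d$, and let $\gamma_\rho$ be the density of $\mathcal N(0,\rho^2I/d)$.

**Lemma A.2.** W.h.p. the following hold, and they continue to hold if each point of $T$ is moved by at most $d^{-5}$.

(a) For $\rho\in\{R,2R\}$,
$$\Big\|n^{-1}\sum_{x\in T}\gamma_\rho(\cdot-x)-\ell^{-d}1_Q\Big\|_{L^1}\le d^{-2}.$$
In particular, $|T|=(1+o(1))n\lesssim1$.

(b) Let $\kappa\in\{K_0,\dots,K_{100}\}$, $T'\subset T$ and $J\le e^{d/100}$. Let $c_1,\dots,c_J$ be complex functions on $T'$. Suppose that for every $\omega\in\Gamma_\kappa$ there are trigonometric polynomials $V_{\omega,j}$ with frequencies in $\Gamma_{0.9\kappa}$ such that
$$\Big|e^{i\omega\cdot x}-\sum_{j\le J}c_j(x)V_{\omega,j}(x)\Big|\le\frac13\qquad(x\in T').$$
Then $|T'|\le e^{-d/50}n$.

*Proof.* (a) The variable $\varrho^{-1}\sum_{x\in T}\gamma_\rho(y-x)$ has mean $\mu(y)=(1_{Q^\circ}*\gamma_\rho)(y)\le1$. By Lemma A.1 its variance is at most
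$$d^{-10}+\varrho^{-1}\|\gamma_\rho\|_\infty(Cr_1)^d\le d^{-10}+(Cr_1/R)^d\le2d^{-10}.$$
Also $\|\mu-1_Q\|_{L^1}\le Cd^{-3}\ell^d$. Using the variance inside $Q$ and the mean outside it, the expected $L^1$ distance in (a) is at most $Cd^{-3}$. Apply Markov's inequality. Moving the points changes the distance by $O(d^{-4})$.

(b) Let $D=|\Gamma_\kappa|$ and $\Theta(x)=D^{-1}\sum_{\omega\in\Gamma_\kappa}e^{i\omega\cdot x}$. The integral of $|\Theta|^2$ over a period is $\ell^d/D$. Comparing lattice counts with volumes gives $D\le n(C/R)^d$ and $|\Gamma_{0.9\kappa}|\le0.91^dD$. By Lemma A.1,
$$\mathbb E\sum_{x,y\in T}|\Theta(x-y)|^2\le n(Cr_1)^d+2n^2/D\le3n^2/D .$$
So w.h.p. this sum is at most $dn^2/D$, for all $101$ values of $\kappa$.

Under the hypothesis, every vector $(e^{i\omega\cdot x})_{x\in T'}$, evaluated at the unmoved points, is within $1/2$ in each coordinate of one fixed subspace. Its dimension is at most $J|\Gamma_{0.9\kappa}|\le e^{-0.08d}D$. Let $\Pi$ be the orthogonal projection onto it. Averaging over $\omega$ and using Cauchy–Schwarz,
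$$\tfrac34|T'|\le\operatorname{tr}\big(\Pi\,[\Theta(x-y)]_{x,y\in T'}\big)\le(e^{-0.08d}D)^{1/2}(dn^2/D)^{1/2}.\qquad∎$$

## B. A solution that moves with the function

### B.1. Reduction to finite dimension

Let $\chi_\omega(x)=e^{i\omega\cdot x}$. Let $\mathcal P$ be the space of real trigonometric polynomials $G=\sum_{\omega\in\Gamma_{d^2}}\hat G(\omega)\chi_\omega$, with norm
$$\|G\|^2=\ell^d(2\pi)^{-d/2}\sum_\omega|\hat G(\omega)|^2e^{|\omega|^2/2}.$$
Its dimension $N$ is $\lesssim1$. On its complexification, for $z\in\mathbb C^d$ and $|\alpha|\le d$,
$$|\hat G(\omega)|\lesssim\|G\|e^{-|\omega|^2/4},\qquad\|\chi_\omega\|\lesssim e^{|\omega|^2/4},\qquad|\partial^\alpha G(z)|\lesssim\|G\|e^{|\operatorname{Im}z|^2}. \tag{B.1}$$

**Lemma B.1.** There is a standard Gaussian vector $F_0$ in $\mathcal P$ such that w.h.p. $\|f-F_0\|_{C^3(Q^+)}\le e^{-d^3}$. For every $g\in\mathcal H$ there is $G\in\mathcal P$ with $\|G\|\le\|g\|_{\mathcal H}$ and $\|g-G\|_{C^3(Q^+)}\le e^{-d^3}\|g\|_{\mathcal H}$.

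*Proof.* Let $\phi(x)=(2/\pi)^{d/4}e^{-|x|^2}$, so that $\hat\phi(\omega)=(2\pi)^{d/4}e^{-|\omega|^2/4}$. Then $f=\phi*\mathcal W$ for a white noise $\mathcal W$, and $g=\phi*u$ with $\|u\|_{L^2}=\|g\|_{\mathcal H}$. Set
$$\phi^\sharp=\ell^{-d}\sum_{\omega\in\Gamma_{d^2}}\hat\phi(\omega)\chi_\omega,\qquad F_0=\phi^\sharp*(1_Q\mathcal W),\qquad G=\phi^\sharp*(1_Qu).$$
Then $F_0$ is standard Gaussian, and $\|G\|\le\|u\|_{L^2}$ by Bessel's inequality.

For $x\in Q^+$, Poisson summation shows that $\phi(x-\cdot)-1_Q\phi^\sharp(x-\cdot)$ involves only values of $\phi$ outside $\mathbb B_{d^2-d}$ and frequencies outside $\mathbb B_{d^2}$. Its $x$-derivatives of order at most $d+3$ therefore have $L^2$ norm at most $e^{-d^4/5}$. For $g$, apply Cauchy–Schwarz. For $f$, apply the inequality $\sup|v|\le\sum_{\alpha\in\{0,1\}^d}\int|\partial^\alpha v|$ on each of $\lesssim1$ unit cubes, and then Markov's inequality. ∎

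From now on we work on the events of Lemmas 2.1, A.2 and B.1, and assume $\|F_0\|\lesssim1$, which also holds w.h.p.

By (B.1), we can choose $s_0=d^{-C_1d}$ and then $r_0=d^{-C_2d}$ with the following property. For $x\in T$, complex $z$ with $|z-x|\le s_0$, and complex $\Phi$ with $\|\Phi-F_0\|<r_0$,
$$\|\nabla^2\Phi(z)-\nabla^2f(x)\|\le1,\qquad|\nabla\Phi(x)|\le s_0 .$$
Then $z\mapsto z-\nabla^2f(x)^{-1}\nabla\Phi(z)$ is a contraction of this ball. So $\Phi$ has a unique critical point $x(\Phi)$ in it, which is holomorphic in $\Phi$ and real when $\Phi$ is real. On the same ball,
$$|\nabla\Phi(z)-\nabla\Phi(z')|\ge|z-z'|. \tag{B.2}$$

Let $\Xi$ be independent of $f$ and uniform on the real ball of radius $r_0/8$ in $\mathcal P$, and put $F=F_0+\Xi$. The laws of $F$ and $F_0$ are within $r_0$ in total variation. We analyze $F$ and return to $F_0$ at the end. For $C_2$ large, Lemma 2.1 gives $\|\nabla^3F\|\le d^8$ on $Q^+$.

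### B.2. Holomorphic dependence

We will invert matrices with entries of size $\epsilon^{-1}$. The next lemma shows that at a typical point this costs only a power of $\log(1/\epsilon)$ and of the dimension.

**Lemma B.2.** Let $A\ge1$ and $0<\eta<1$. Let $P$ be holomorphic on $\{\|z\|<r_0\}\subset\mathbb C^N$, with $|P|\le e^A$. Suppose that at real points $P$ is real and $|P|\ge e^{-A}$. Then, with probability at least $1-\eta$,
$$|P(\Xi+z)/P(\Xi)-1|\le\tfrac12\quad\text{for all complex $z$ with }\|z\|\le c\eta r_0/(AN)^2 .$$

*Proof.* Fix a real unit vector $\theta$ and a real $b\perp\theta$ with $\|b\|\le r_0/8$. Put $\psi(t)=P(b+t\theta)$. By Jensen's formula, $\psi$ has at most $CA$ zeros $t_j$ in $|t|\le0.4r_0$. The standard estimate for logarithmic derivatives [17, §3.9, Lemma α] gives
$$\Big|\frac{\psi'(t)}{\psi(t)}-\sum_j\frac1{t-t_j}\Big|\le\frac{CA}{r_0}\qquad(|t|\le0.2r_0).$$
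Let $s=c\eta r_0/(AN)$. If $t\in[-r_0/8,r_0/8]$ is at distance at least $2s$ from all $t_j$, then $|\psi|\le2|\psi(t)|$ on the disc of radius $cs/A$ about $t$. The excluded $t$ have total length at most $CAs$. Integrating over $b$ and using Cauchy's estimate, with probability at least $1-\eta/2$ we have
$$|\partial_\theta^jP(\Xi)|/j!\le(CA/s)^j|P(\Xi)|\qquad\text{for all }j\ge1 .$$
By Fubini's theorem and Markov's inequality, with probability at least $1-\eta$ this holds for at least half of the $\theta$ in the real unit ball.

The Remez inequality of [5] states that a real polynomial $p$ of degree $j$ on a convex body $\mathcal K\subset\mathbb R^N$ satisfies
$$\sup_{\mathcal K}|p|\le(4N|\mathcal K|/|E|)^j\sup_E|p|\qquad\text{for measurable }E\subset\mathcal K. \tag{B.3}$$
Together with polarization, it extends our bound to all complex unit $\theta$, with $CNA/s$ in place of $CA/s$. Summing the Taylor series proves the lemma. ∎

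In real orthonormal coordinates on $\mathcal P$, define
$$B(\Phi)G=\big(\epsilon^{-1}\nabla G(x(\Phi))\big)_{x\in T},\qquad\Psi(\Phi)=(I+B^\top B)^{-1}[\,I,\ B^\top],$$
where the transpose does not conjugate. For real $\Phi$, the matrix $\Psi$ is the least-squares inverse of $G\mapsto(G,BG)$. Hence
$$\Psi(G,BG)=G,\qquad\|\Psi\xi\|^2+|B\Psi\xi|^2\le|\xi|^2 . \tag{B.4}$$
Let $\xi$ be an independent standard Gaussian vector of length $N+d|T|$, and put
$$G_h=\Psi(F+h)\xi,\qquad x_h=x(F+h).$$
Thus $G_h$ is a GP posterior sample given zero gradient observations at the points $x_h$.

To compare two functions we use the bilinear expressions
$$v_{jl}(F,G)=\partial_jF\,\partial_lG-\partial_lF\,\partial_jG,\qquad w_{jlp}(F,G)=\partial_jF\,\partial_{lp}G-\partial_{lp}F\,\partial_jG. \tag{B.5}$$
Both are unchanged when a multiple of $F$ is added to $G$.

**Lemma B.3.** There is $r=d^{-Cd}$ such that w.h.p. $h\mapsto G_h$ is holomorphic for complex $\|h\|\le r$, and on this ball
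$$\|G_h\|\lesssim1,\qquad|\nabla G_h(x_h)|\lesssim\epsilon,\qquad|\partial^\alpha w_h(x_h)|\le3\big(|\partial^\alpha w_0(x_0)|+\epsilon\big).$$
Here $x\in T$, $|\alpha|\le M$, $w$ is any of the expressions in (B.5), of either type, and $w_h=w(F+h,G_h)$.

*Proof.* Condition on $f$ and on $\xi$, which w.h.p. has $|\xi|\lesssim1$. Consider the following functions $\psi$ of $\Phi$: the coordinates of $\Psi(\Phi)\xi$, its first derivatives at the points $x(\Phi)$, and the numbers $\partial^\alpha w(\Phi,\Psi(\Phi)\xi)(x(\Phi))$. There are $\lesssim1$ of them.

Let $\Delta=\det(I+B^\top B)$. By Cramer's rule, $\Delta$ and each $\Delta^2(\psi^2+\epsilon^2)$ are holomorphic for $\|\Phi-F_0\|<r_0$, and are bounded by $e^A$ with $A\lesssim1$. At real points they are at least $\epsilon^2$. Apply Lemma B.2 to all of them with $\eta=d^{-Cd}$ and take a union bound. W.h.p., for $\|h\|\le r$, we have $\Delta(F+h)\ne0$ and
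$$|\psi(F+h)^2+\epsilon^2|\le6\big(\psi(F)^2+\epsilon^2\big).$$
Thus $|\psi(F+h)|\le3(|\psi(F)|+\epsilon)$. This is the third claim, and with (B.4) at $h=0$ it gives the first two. ∎

## C. Proof of Theorem 4.1

We work also on the event of Lemma B.3. Replace each $x\in T$ by $x(F)$, as Lemma A.2 permits. Now $x_0=x$, $\nabla F(x)=0$, and $H=\nabla^2F(x)$ has its eigenvalues in $[\sqrt d-1,8\sqrt d+1]$.

Put $\mathbf s(y)=(\beta^{-1}\sin\beta y_j)_{j\le d}$, a periodic substitute for $y$. By rounding coordinates, each $\omega\in\Gamma_\kappa$ can be split as
$$\omega=\omega_1+\dots+\omega_m,\qquad\omega_\nu\in\beta\mathbb Z^d,\quad|\omega_\nu|\le\kappa/m+\beta\sqrt d. \tag{C.1}$$
The product of the norms of the $\chi_{\omega_\nu}$ is about $e^{\kappa^2/(4m)}$, much less than $e^{\kappa^2/4}$. This saving drives the next two lemmas.

### C.1. The Hessians are proportional

Let $a_x(G)=\partial_{11}G(x)/\partial_{11}F(x)$.

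**Lemma C.1.** For all but $e^{-d/50}n$ points $x\in T$,
$$\|\nabla^2G_0(x)-a_x(G_0)H\|\lesssim e^{-K^2/14}.$$

*Proof.* Let $Y=\nabla^2G_0(x)H^{-1}$. Let $T'$ be the set of $x$ for which some orthonormal pair $u,u'$ has $|u'^\top Yu|>e^{-K^2/14}$. Outside $T'$, the pairs $(e_j,e_l)$ and $(e_j\pm e_l)/\sqrt2$ show that $Y$ is within $Cde^{-K^2/14}$ of a scalar matrix, which gives the claim. It remains to bound $|T'|$.

Fix such a pair for each $x\in T'$. For $\omega\in\Gamma_K$, use (C.1) with $m=2$ and set
$$h_1(y)=\tfrac12\chi_{\omega_1}(y)\,\big(u\cdot\mathbf s(y-x)\big)^2,\qquad h_2^\theta(y)=\chi_{\omega_2}(y)\,(H\theta)\cdot\mathbf s(y-x),$$
where $\theta\in\{u,u'\}$. Then $\nabla h_1(x)=0$, $\nabla^2h_1(x)=\chi_{\omega_1}(x)uu^\top$ and $\nabla h_2^\theta(x)=\chi_{\omega_2}(x)H\theta$.

Let $h=t_1h_1+t_2h_2^\theta$. At $t_2=0$ we have $x_h=x$ and
$$\partial_{t_2}x_h=-\big(H+t_1\nabla^2h_1(x)\big)^{-1}\nabla h_2^\theta(x).$$
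Write $G'$ and $G''$ for the derivatives of $h\mapsto G_h$ at zero. The chain rule gives
$$\partial_{t_1}\partial_{t_2}\big[\nabla G_h(x_h)\big]_{t=0}=\nabla G''[h_1,h_2^\theta](x)-\chi_{\omega_2}(x)\nabla^2G'[h_1](x)\,\theta+\chi_\omega(x)(u\cdot\theta)\,Yu .$$
By Lemma B.3 and Cauchy's estimate, the left side is $\lesssim\epsilon e^{K^2/8}\le e^{-d^2/2}$.

Take the $u'$ component for $\theta=u$ and subtract the $u$ component for $\theta=u'$. The middle terms cancel, because a Hessian is symmetric. Therefore
$$\chi_\omega(x)\,u'^\top Yu=u\cdot\nabla G''[h_1,h_2^{u'}](x)-u'\cdot\nabla G''[h_1,h_2^{u}](x)+O(e^{-d^2/3}). \tag{C.2}$$

Expand the sines into exponentials. The main term of (C.2) becomes $\sum_jc_j(x)V_{\omega,j}(x)$, with at most $d^C$ terms and coefficients $|c_j(x)|\le d^C$ that do not depend on $\omega$. Each $V_{\omega,j}$ has the form $\partial_lG''[\chi_{\omega_1+\eta},\chi_{\omega_2+\eta'}]$ with $|\eta|,|\eta'|\le2\beta$, and does not depend on the choice of $x$.

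By Cauchy's estimate and (B.1), the Fourier coefficient of $V_{\omega,j}$ at $\omega'$ is $\lesssim e^{K^2/8-|\omega'|^2/4}$. Discarding the frequencies outside $\Gamma_{0.9K}$ therefore makes an error $\lesssim e^{-0.0775K^2}$, which is $o(e^{-K^2/14})$. Divide (C.2) by $u'^\top Yu$ and apply Lemma A.2(b). ∎

### C.2. Vanishing to high order

For an expression $w$ from (B.5), put
$$\sigma_j(x)=\epsilon+\max_{|\alpha|=j}|\partial^\alpha w_0(x)| .$$

**Lemma C.2.** There is $\Lambda=d^{Cd}$ with the following property. For each $w$, each $\kappa\in\{K_0,\dots,K_{100}\}$ and each $3\le m\le M$, all but $e^{-d/50}n$ points of $T$ satisfy
$$\sigma_m\le e^{-\kappa^2/60}+\sum_{j<m}\big(\Lambda e^{\kappa^2/(4m^2)}\big)^{m-j}\sigma_j . \tag{C.3}$$

*Proof.* Let $q=e^{\kappa^2/(4m^2)}$. For $x\in T$, choose $\partial^\alpha=\partial_{l_1}\cdots\partial_{l_m}$ attaining the maximum in $\sigma_m(x)$. For $\omega\in\Gamma_\kappa$, use (C.1) and set
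$$h_\nu(y)=\chi_{\omega_\nu}(y)\,(He_{l_\nu})\cdot\mathbf s(y-x),\qquad h=\sum_{\nu\le m}t_\nu h_\nu .$$
We have $\|h_\nu\|\lesssim q$, so Lemma B.3 applies on a polydisc $|t_\nu|\le\tau$ with $\tau^{-1}\lesssim q$. Within distance $2s_0$ of $x$ we have $|\nabla h_\nu|\le10\sqrt d$. By (B.2) and implicit differentiation,
$$|x-x_h|\le d^2\tau,\qquad x-x_h=\sum_\nu t_\nu\chi_{\omega_\nu}(x)e_{l_\nu}+O(|t|^2)\quad(t\to0).$$

Expand about the moving point,
$$w_h(x)=\sum_{j\ge0}\frac1{j!}\nabla^jw_h(x_h)\big[(x-x_h)^{\otimes j}\big],$$
and take the coefficient of $t_1\cdots t_m$. The terms with $j>m$ contribute nothing. The term $j=m$ contributes $\chi_\omega(x)\partial^\alpha w_0(x)$. A term with $j<m$ is at most $3\sigma_j(d^3\tau)^j$ on the polydisc by Lemma B.3, so it contributes at most $3d^{3d}\tau^{j-m}\sigma_j$. For $\Lambda$ large enough we obtain
$$\Big|\chi_\omega(x)\partial^\alpha w_0(x)-w^{(m)}[h_1,\dots,h_m](x)\Big|\le\frac1{10}\sum_{j<m}(\Lambda q)^{m-j}\sigma_j, \tag{C.4}$$
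where $w^{(m)}$ is the $m$th derivative of $h\mapsto w_h$ at zero.

Expand the sines again. Then $w^{(m)}[h_1,\dots,h_m]$ is a combination of $(2d)^m\le e^{d/100}$ trigonometric polynomials
$$w^{(m)}[\chi_{\omega_1+\eta_1},\dots,\chi_{\omega_m+\eta_m}],\qquad\eta_\nu\in\{\pm\beta e_1,\dots,\pm\beta e_d\}.$$
The coefficients are at most $d^{Cm}$ and depend on $x$ but not on $\omega$.

Since $w$ is bilinear, (B.1) gives $|\hat w_h(\omega')|\lesssim e^{-|\omega'|^2/8}$. By Cauchy's estimate, the displayed polynomials have Fourier coefficients at most $d^{Cdm}q^me^{-|\omega'|^2/8}$. As $m\ge3$, we have $q^m\le e^{\kappa^2/12}$. By (A.1), discarding the frequencies outside $\Gamma_{0.9\kappa}$ makes an error of at most
$$d^{CdM}e^{(1/12-0.81/8)\kappa^2}=o(e^{-\kappa^2/60}).$$
If (C.3) fails at $x$, this error and the right side of (C.4) together are less than $|\partial^\alpha w_0(x)|/3$. Divide by $\partial^\alpha w_0(x)$ and apply Lemma A.2(b). ∎

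Let $\mathbf w=(w_{jlp}(F,G_0))_{j,l,p}$.

**Lemma C.3.** For all but $o(n)$ points $x\in T$, we have $|\partial^\alpha\mathbf w(x)|\le e^{-cK^2}$ for all $|\alpha|\le M$.

*Proof.* Discard the at most $d^C$ exceptional sets of Lemmas C.1 and C.2. For $3\le m\le100$, (C.3) shows that
$$\max_{j<m}\sigma_j\le e^{-\kappa^2}\quad\Longrightarrow\quad\sigma_m\le2e^{-\kappa^2/60}. \tag{C.5}$$
Note also that $d^{Cd}e^{-\kappa^2/60}\le e^{-(\kappa/8)^2}$.

*Third derivatives.* Let $u=G_0-a_x(G_0)F$. Its gradient and Hessian at $x$ are $\lesssim e^{-K^2/14}$. Since $\nabla F(x)=0$, the functions $v_{jl}(F,G_0)=v_{jl}(F,u)$ have $\sigma_0,\sigma_1,\sigma_2\le e^{-K_1^2}$. By (C.5) they have $\sigma_3\le2e^{-K_1^2/60}$.

Let $u_3$ be the cubic Taylor term of $u$ at $x$. The cubic Taylor term of $v_{jl}(F,u)$ then gives
$$|(Hy)_j\,\partial_lu_3(y)-(Hy)_l\,\partial_ju_3(y)|\lesssim e^{-K_1^2/60}\qquad(|y|\le1).$$
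So the tangential gradient of $u_3$ on the ellipsoid $y^\top Hy=1$ obeys the same bound. Antipodal points of this ellipsoid are joined by curves of length at most $\pi$, and $u_3$ is odd. Hence $u_3$ obeys the bound on the ellipsoid, and $\|\nabla^3u(x)\|\lesssim e^{-K_1^2/60}$.

*Orders up to 100.* Now consider $w_{jlp}(F,G_0)=w_{jlp}(F,u)$. At $x$, each nonzero term in its derivatives of order at most two contains a derivative of $u$ of order one, two or three. So $\sigma_0,\sigma_1,\sigma_2\le e^{-K_2^2}$. Applying (C.5) with $\kappa=K_{m-1}$ for $m=3,\dots,100$ gives $\sigma_j\le e^{-K_{100}^2}$ for $j\le100$.

*Higher orders.* Fix $\kappa=K_{100}$ and put
$$q_j=\exp\frac{\kappa^2}{4\max(j,100)^2},\qquad b_m=e^{-\kappa^2/60}\prod_{j=1}^m(3\Lambda q_j).$$
Then $\sigma_m\le b_m$ for $m\le100$. Since $q_j$ is nonincreasing, (C.3) gives inductively $\sigma_m\le b_m/2+b_m\sum_{j<m}3^{j-m}\le b_m$ for $100<m\le M$. Finally, $\prod_{j\ge1}q_j\le e^{\kappa^2/200}$, and $(3\Lambda)^M=e^{o(K^2)}$ by (A.1). Thus $b_M\le e^{-\kappa^2/100}$. ∎

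### C.3. From points to balls

Taylor's theorem of order $M$ alone gives only precision $e^{-O(d)}$ at distance $1/d$. We obtain more by averaging over $T$.

**Lemma C.4.** For all but $o(n)$ points $x\in T$, we have $|\mathbf w|\le e^{-L/2}$ on $x+\mathbb B_{1/d}$.

*Proof.* The function $U=\log^+(e^L|\mathbf w|)$ is periodic and plurisubharmonic on $\mathbb C^d$. By (B.1),
$$0\le U(z)\le2L+2|\operatorname{Im}z|^2. \tag{C.6}$$
Let $\zeta=Z+iZ'$, with $Z,Z'$ independent $\mathcal N(0,I/d)$. Put $m_x(\rho)=\mathbb E_\zeta U(x+\rho\zeta)$. The law of $\zeta$ is invariant under multiplication by unit complex numbers, so $m_x$ is an average of circle means of subharmonic functions. It is therefore nondecreasing and convex in $\log\rho$.

The mean $\bar U(y)=\ell^{-d}\int_QU(x+iy)\,dx$ is convex in $y$, being plurisubharmonic and independent of the real part. With $t=\sqrt L/R$, convexity and (C.6) give
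$$\mathbb E\bar U(2RZ')-\mathbb E\bar U(RZ')\le\frac{\mathbb E\bar U(tRZ')}{t-1}\le8R\sqrt L .$$
By Lemma A.2(a) and (C.6), the average $n^{-1}\sum_xm_x(\rho)$ is within $1$ of $\mathbb E\bar U(\rho Z')$ for $\rho=R,2R$. Since $R\sqrt L=o(M)$, Markov's inequality shows that all but $o(n)$ points satisfy
$$m_x(2R)-m_x(R)=o(M).$$

Take such a point that also satisfies Lemma C.3, and let $\rho_*=e^{-3L/M}$. When $|\zeta|\le d$, Taylor's theorem gives
$$|\mathbf w(x+\rho_*\zeta)|\lesssim e^{-cK^2}+\rho_*^M\lesssim e^{-3L},$$
so $U(x+\rho_*\zeta)=0$. By (C.6) and the Gaussian tail bound, $m_x(\rho_*)\le1$. Convexity in $\log\rho$ now gives
$$m_x(R)\le1+\frac{m_x(2R)-m_x(R)}{\log2}\,\log\frac R{\rho_*}=o(L).$$
For real $y$ with $|y-x|\le1/d$, the laws of $y+RZ$ and $x+RZ$ are within $o(1)$ in total variation. By subharmonicity and (C.6),
$$U(y)\le\mathbb EU(y+R\zeta)\le m_x(R)+o(L)\le L/2.\qquad∎$$

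Define a seminorm on $\mathcal P$ by
$$\mathcal D_x(G)=\sup_{|y-x|\le2\sqrt d}\big|G(y)-G(x)-a_x(G)\,(F(y)-F(x))\big| .$$

**Lemma C.5.** For all but $o(n)$ points $x\in T$, we have $\mathcal D_x(G_0)\le e^{-L/300}$.

*Proof.* Take $x$ satisfying Lemmas C.1 and C.4. Let $u=G_0-a_x(G_0)F$, and for a unit vector $\theta$ put
$$\varphi(t)=\partial_\theta F(x+t\theta),\qquad\psi(t)=\partial_\theta u(x+t\theta).$$
On $[0,d^{-8}]$ we have $\varphi(t)\ge t$, because $\|\nabla^3F\|\le d^8$. On the same interval $|\varphi\psi'-\varphi'\psi|\le|\mathbf w|\le e^{-L/2}$.

Let $t_0=e^{-L/4}$. Lemma C.1 and Taylor's theorem give $|\psi|\lesssim t_0^2$ on $[0,t_0]$. Integrating $|(\psi/\varphi)'|\le e^{-L/2}t^{-2}$ from $t_0$ then gives $|\psi|\lesssim e^{-L/4}$ on $[0,d^{-8}]$.

Let $\nu=\lfloor L/(80\log d)\rfloor$. By (B.1), $|\psi(t)|\lesssim e^{|t|^2}$ on $\mathbb C$. Cauchy's estimate on $|t|=\sqrt\nu$ shows that the Taylor polynomial of degree $\nu-1$ approximates $\psi(t)$ with error $\lesssim(e|t|/\sqrt\nu)^\nu$ for $|t|\le2\sqrt d$. Apply (B.3) to this polynomial on $[0,2\sqrt d]$, with $E=[0,d^{-8}]$. We get
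$$\sup_{[0,2\sqrt d]}|\psi|\lesssim(8d^{8.5})^\nu e^{-L/4}+\big(8e\sqrt{d/\nu}\big)^\nu\le e^{-L/8}+d^{-\nu/3}\lesssim e^{-L/240}.$$
Integrating along rays proves the lemma. ∎

### C.4. Completion of the proof

*From one sample to all solutions.* Choose $x$ uniformly from $T$, independently of $\xi$. By Lemma C.5 and Markov's inequality, w.h.p. $(f,\Xi,x)$ is such that $\mathcal D_x(G_0)\le e^{-L/300}$ with probability at least $1/2$ over $\xi$.

The seminorm $\mathcal D_x$ is a supremum of absolute values of linear functionals $\lambda$. For each of them, $\lambda(G_0)$ is a centered Gaussian with standard deviation $|\lambda\Psi(F)|$, which must therefore be at most $2e^{-L/300}$. By (B.4) and $|T|\lesssim1$,
$$\mathcal D_x(G)\le e^{-L/400}\Big(\|G\|+\epsilon^{-1}\max_{T^*(F)}|\nabla G|\Big)\qquad\text{for all }G\in\mathcal P. \tag{C.7}$$
Here $T^*(F)\supset T$ is the set of all critical points of $F$ within distance $1$ of $Q^\circ$ at which the Hessian is $\succeq I$.

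*Removing the perturbation.* Let $X$ be uniform on $Q$ and independent of everything else. By Lemma A.2(a), given $(f,\Xi)$, the law of $x+RZ$ is within $o(1)$ of that of $X$ in total variation. Also $|RZ|\le\sqrt d$ w.h.p. So w.h.p. some $x\in T^*(F)$ with $|x-X|\le\sqrt d$ satisfies (C.7).

This event depends only on $(F,X)$. Since the laws of $F$ and $F_0$ are within $o(1)$, it also holds w.h.p. with $F_0$ in place of $F$.

*Returning to $f$.* By Lemmas 2.1 and B.1, at each point of $T^*(F_0)$ we have $|\nabla f|\le e^{-d^3}$, and $\nabla^2f\succeq I/2$ within distance $d^{-9}$. So each such point lies within $4e^{-d^3}$ of $S\cap Q$.

Given $g\in\mathcal H$, take $G$ from Lemma B.1. Then
$$\max_{T^*(F_0)}|\nabla G|\le\max_{S\cap Q}|\nabla g|+\epsilon\|g\|_{\mathcal H},\qquad|a_x(G)|\lesssim\|g\|_{\mathcal H}.$$
The ball $x+\mathbb B_{2\sqrt d}$ lies in $Q^+$ and contains $X+[-1,1]^d$. Hence (C.7) and Lemma B.1 give, w.h.p. and for all $g$,
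$$\inf_{a,b}\sup_{X+[-1,1]^d}|g-af-b|\le e^{-L/500}\Big(\|g\|_{\mathcal H}+\epsilon^{-1}\max_{S\cap Q}|\nabla g|\Big).$$
The process $f(X+\cdot)$ has the law of $f$, and the norm of $\mathcal H$ is translation invariant. Since $Q-X\subset W$ and $L/500\ge2d^2/\log^6d$ for large $d$, Theorem 4.1 follows. ∎

## D. Proof of Theorem 4.3

We construct a direction in which $f$ can move without changing the data. The first lemma prevents minima from being created or destroyed. Let $s(x)$ be the smallest singular value of $\nabla^2f(x)$.

**Lemma D.1.** W.h.p., $\max(|\nabla f(x)|,s(x))\ge e^{-d^2-|x|}$ for all $x\in\mathbb R^d$.

*Proof.* Conditioning on $A$ in (2.1) gives $\mathbb P(s(x)\le t)\le dt$. Since the gradient and Hessian are independent, the integral
$$\mathcal I=\int|\nabla f(y)|^{-d+1/2}\,s(y)^{-3/4}\,e^{-|y|/8}\,dy$$
has mean $\lesssim1$. So $\mathcal I\lesssim1$ w.h.p.

Suppose that $|\nabla f(x)|$ and $s(x)$ are both at most $\eta\le1$. By Lemma 2.1, both are at most $d(3+|x|)\eta$ on $x+\mathbb B_\eta$. Restricting $\mathcal I$ to this ball gives
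$$\eta^{-1/4}\lesssim(3+|x|)^{d+1}e^{|x|/8}\lesssim e^{|x|/4}.$$
Hence $\eta\ge d^{-Cd}e^{-|x|}$. ∎

In the rest of this appendix $n$ denotes a radius, and $S_n=S\cap\mathbb B_n$.

**Lemma D.2.** To each finite set $\mathbf x$ one can measurably assign $v=v_{\mathbf x}\in\mathcal H$ such that:

1. $v(0)=v(e_1)=0$, and $v$, $\nabla v$ and $\nabla^2v$ vanish on $\mathbf x$;
2. $\|v\|_{\mathcal H}\le e^{C_3d^2}$ and $|\nabla v(y)|+\|\nabla^2v(y)\|\le Cd^2e^{-2|y|}$;
3. for every $n$, $\mathbb P(v_{S_n}(e_2)<1/11)\le2^{1-d}$.

*Proof.* Let $\Omega=C_4d$. Let $\mathcal V$ be the reproducing kernel Hilbert space of the stationary kernel whose spectral measure is the uniform probability on $\mathbb B_\Omega$. Its squared norm is $\mathsf D\|\cdot\|_{L^2}^2$, where $\mathsf D=|\mathbb B_\Omega|/(2\pi)^d$. By Lemma 2.1 we can choose $C_4$ so that $\mathsf D\ge2^d\varrho_S$.

Let $\pi_{\mathbf x}(y)$ be the squared norm of the projection of the kernel function at $y$ onto the span of the kernel functions at $\mathbf x$. Summing over an orthonormal basis of this span gives $\int\pi_{\mathbf x}=|\mathbf x|/\mathsf D$. Since $\pi_{\mathbf x}$ increases with $\mathbf x$, stationarity gives, for $n'>n$,
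$$|\mathbb B_{n'-n}|\;\mathbb E\pi_{S_n}(e_2)\le\mathbb E\int\pi_{S_{n'}}=\varrho_S|\mathbb B_{n'}|/\mathsf D .$$
Letting $n'\to\infty$, we get $\mathbb E\pi_{S_n}(e_2)\le2^{-d}$.

Let $v_0$ be the projection of the kernel function at $e_2$ onto the functions in $\mathcal V$ that vanish on $\mathbf x$. Then $\|v_0\|_{\mathcal V}\le1$ and $v_0(e_2)=1-\pi_{\mathbf x}(e_2)$. Put
$$v(y)=y_2\,v_0(y)^3e^{-|y|^2/4}.$$
Property 1 is immediate. Property 3 follows from Markov's inequality, as $e^{-1/4}/8>1/11$.

The function $v_0^3$ is the Fourier transform of a measure on $\mathbb B_{3\Omega}$ of total variation at most one. This gives the derivative bounds in property 2. It also gives the norm bound, because a Gaussian integral shows that
$$\|y_2\,e^{i\omega\cdot y-|y|^2/4}\|_{\mathcal H}^2\le C^de^{|\omega|^2}.\qquad∎$$

*Proof of Theorem 4.3.* For fixed $d$, the variable $\hat y$ is a limit in probability of functions $\hat y_n$ of $f(0)$, $f(e_1)$ and the data on $S_n$. It therefore suffices to show that, for $\delta=2e^{-Cd^2}$,
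$$\limsup_{n\to\infty}\mathbb P(|\hat y_n-f(e_2)|\le\delta)=o(1)\qquad(d\to\infty).$$

*Stability of the list.* Let $v=v_{S_n}$ and $\tau=e^{-2d^2}$, and assume the event of Lemma D.1. For $|t|\le\tau$, any critical point $y$ of $f+tv$ has $|\nabla f(y)|<e^{-d^2-|y|}$. So the Hessian of $f+tv$ at $y$ has smallest singular value at least $\frac12e^{-d^2-|y|}$.

The critical points thus follow smooth paths over $|t|\le\tau$, with constant index and speed at most $\tau^{-1}e^{-|y|}$. The paths through points of $S_n$ are constant. Any other minimum that enters $\mathbb B_n$ must start within $e^{1-n}$ of its boundary. The expected number of such minima tends to zero as $n\to\infty$.

Let $\mathcal E_n$ be the event that $v(e_2)\ge1/11$ and $S_n(f+tv)=S_n(f)$ for all $|t|\le\tau$. We have shown that $\limsup_n\mathbb P(\mathcal E_n^c)=o(1)$.

*Anti-concentration.* Fix a finite set $\mathbf x$ with $v_{\mathbf x}(e_2)\ge1/11$, and write $v=v_{\mathbf x}$. Under the Gaussian law conditioned on $\nabla f|_{\mathbf x}=0$, we can write
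$$f=f^\perp+Zv/\|v\|_{\mathcal H},$$
where $Z$ is standard normal and independent of $f^\perp$. By property 1, the determinants in (2.2) do not depend on $Z$. Neither do the data, on the event $S_n=\mathbf x$.

Fix $f^\perp$, and let $\mathcal A$ be the set of values of $Z$ for which $S_n=\mathbf x$. Let $\mathcal A'\subset\mathcal A$ be the part where $\mathcal E_n$ holds and $|\hat y_n-f(e_2)|\le\delta$. Then $\mathcal A'$ lies in an interval of length $22\delta e^{C_3d^2}$.

Since $\|v\|_{\mathcal H}\ge v(e_2)$, each $z\in\mathcal A'$ has $[z-\tau/11,z+\tau/11]\subset\mathcal A$. This interval has Gaussian measure at least $c\tau$ times the normal density at $z$. Therefore
$$\mathbb P(Z\in\mathcal A')\le C\delta\,e^{C_3d^2}\tau^{-1}\,\mathbb P(Z\in\mathcal A).$$
Multiply by the determinants and by $p_{\mathbf x}/|\mathbf x|!$, integrate over $f^\perp$ and $\mathbf x$, and sum over $|\mathbf x|$. By (2.2),
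$$\mathbb P\big(\mathcal E_n,\ |\hat y_n-f(e_2)|\le\delta\big)\le C\delta\,e^{(C_3+2)d^2}.$$
This tends to zero when the constant in the theorem is $C_3+3$. ∎
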